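# The Cost of Estimating the Expected Return in Off-Policy Mean-Volatility Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-volatility objective reduces to a risk-neutral one through a reward transformation that depends on the expected return of the policy. With on-policy data, estimating this return leaves the known sample complexity guarantees of a linear actor-critic unchanged. We show that this fails off-policy, even when the critic has no approximation error, and we determine by how much.

We consider finite decision processes of arbitrary size with discount factor $\gamma$ and uniform mixing rate $\rho$. The policies are smooth and of fixed dimension, and the behavior policy is known, with importance ratios at most $C$. The transformed value function is exactly linear in a fixed number of features, and the temporal difference matrix is stable. Suppose that the risk parameter is positive and $C\gamma^2>1$, and that the class admits twelve features and a stability margin of $(1-\gamma)/12$. Let $q=\log(C\gamma^2)/\log(C/\rho^2)$. Up to logarithmic factors, the minimax sample complexity is $\epsilon^{-1/(1-q)}$ for learning the critic to mean squared error $\epsilon$. It is $\epsilon^{-1/(1-q^2)}$ for estimating the objective to that error, and for finding a policy with expected squared gradient norm $\epsilon$. All three tasks need only $\tilde O(\epsilon^{-1})$ samples if the problem is risk-neutral, if the expected returns are given, or if $C\gamma^2\le1$.

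**Keywords:** Risk Aversion, Reward Volatility, Off-Policy Learning, Actor-Critic, Minimax Lower Bounds.

## Introduction

The mean-volatility objective [1, 2] trades the expected return $J$ of a policy against the variance of its per-step reward. Its appeal is that it behaves like a risk-neutral objective for the transformed reward $R-\lambda(R-J)^2$. The transformation requires $J$, and Eldowa [3] asked what it costs to estimate it (see also [4]).

For on-policy learning, the answer in [3] is reassuring. A linear critic reaches mean squared error $\epsilon$ with $\tilde O(\epsilon^{-1})$ samples. An actor-critic reaches expected squared gradient norm $\epsilon$, plus an approximation error $O(\xi_{appr})$, with $\tilde O(\epsilon^{-2})$ samples. Both rates equal those of the risk-neutral algorithm in [5]. The off-policy case is left as future work in [3].

One might expect the same conclusion off-policy, at least when $\xi_{appr}=0$ and temporal difference (TD) learning is stable. Under these conditions, risk-neutral evaluation needs only one-step importance ratios. However, an exact critic for the transformed reward need not provide a quick way to estimate $J$, and without $J$ the critic cannot be trained. We show that this obstacle applies to every algorithm.

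### Contributions

Under the assumptions of Chapter 2, with the dimensions and all other constants fixed, we obtain the following sample complexities. The lower bounds in the last row require the class to admit twelve features and a stability margin of $(1-\gamma)/12$.

| Setting | Critic | Objective and actor |
|---|---|---|
| $\lambda=0$, or $\theta\mapsto J_\theta$ is given, or the risk-neutral value function is also linear | $\tilde O(\epsilon^{-1})$ | $\tilde O(\epsilon^{-1})$ |
| $\lambda>0$ and $C\gamma^2\le1$ | $\tilde O(\epsilon^{-1})$ | $\tilde O(\epsilon^{-1})$ |
| $\lambda>0$ and $C\gamma^2>1$ | $\tilde\Theta(\epsilon^{-1/(1-q)})$ | $\tilde\Theta(\epsilon^{-1/(1-q^2)})$ |

The exponents in the last row are unbounded. For $C=2$ and $\gamma=\rho=0.99$, they are about $17.7$ and $9.1$.

The main result is the lower bound, Theorem 3.1. Its instances isolate the cost of $J$. The learner knows $\theta\mapsto J_\theta$ up to one additive constant, so risk-neutral optimization over the policy class needs no samples. The same holds after any fixed transformation of the rewards. Only the policy-dependent transformation makes the problem hard.

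The matching upper bound is attained by a version of the direct method of [3] that uses two importance sampling horizons, in the ratio $q$.

### Outline

- Chapter 1 reviews the closest work.
- Chapter 2 formulates the problem.
- Chapter 3 proves the lower bounds.
- Chapter 4 proves the upper bounds, using two estimates from Appendix A.

## Chapter 1. Off-Policy Evaluation

### 1.1 Linear Function Approximation

For a fixed reward function, a linear value function and an invertible TD matrix suffice for off-policy evaluation at the parametric rate [6, 7]. Without a condition on that matrix, linearity is not enough [8, 9]. Our instances have a linear transformed value function and a uniformly negative definite TD matrix, so their difficulty has a different source.

Lower bounds for general function classes appear in [10] and, for trajectory data, in [11]. From these works we borrow the device of hiding a small latent process behind randomly named states.

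### 1.2 Truncated Importance Sampling

Hu and Wager [12] study average-reward evaluation in partially observed processes under mixing and overlap. Their minimax exponent is our $1-q$ with $\gamma=1$. We use their trade-off between the bias and variance of truncated importance weights, and the idea of a hidden counter that advances under the target action.

Their model has no function approximation. In ours, exactness of the critic constrains the hidden dynamics and itself reveals information about $J$. The construction that respects this constraint, and the resulting exponent $1-q^2$, are new to the best of our knowledge.

Our estimator combines doubly robust estimation [13] with truncated weights [14]. As in [15], we obtain policy gradients by differentiating an off-policy estimate.

### 1.3 Risk Aversion

An off-policy mean-volatility algorithm based on learned density ratios is proposed in [16]. Off-policy estimation of risk measures of the accumulated reward is studied in [17]. Neither gives minimax rates for the problem considered here.

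## Chapter 2. Problem Setting

This chapter defines the objective, the sampling model and the three learning tasks.

### 2.1 The Mean-Volatility Objective

Let $\langle\mathcal S,\mathcal A,P,R,\gamma,\mu_0\rangle$ be a finite Markov decision process (MDP) with $\gamma\in(0,1)$, and let $\{\pi_\theta:\theta\in\mathbb R^{d_\theta}\}$ be a class of policies. Write $d_\theta$ also for the normalized discounted occupancy of $\pi_\theta$ started from $\mu_0$; the meaning will be clear from the context. For $\lambda\ge0$, define
$$J_\theta=\mathbb E_{d_\theta}[R],\qquad J^{(2)}_\theta=\mathbb E_{d_\theta}[R^2],\qquad \eta_\theta=J_\theta-\lambda\big(J^{(2)}_\theta-J_\theta^2\big).$$
For $y\in\mathbb R$, let $R^y=R-\lambda(R-y)^2$. Then
$$\mathbb E_{d_\theta}[R^y]=\eta_\theta-\lambda(y-J_\theta)^2. \tag{2.1}$$
We denote by $V_\theta$ the discounted value function of $\pi_\theta$ for the reward $R$. The transformed value function $V^\lambda_\theta$ is the one for the reward $R^{J_\theta}$.

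### 2.2 Sampling and Assumptions

The learner knows the policy class, a behavior policy $\pi_b$, a feature map $\phi:\mathcal S\to\mathbb R^{d_\omega}$, and the constants introduced below. At each step it chooses between restarting from $\mu_0$ and continuing with an action drawn from $\pi_b$. It observes states, actions and rewards. Each revealed state counts as one sample, and the budget is $N$ samples.

**Assumption 2.1 (Regularity).** We have $|R|\le1$ and $\|\phi\|\le1$. Moreover, $\nabla_\theta\pi_\theta(a|s)=\pi_\theta(a|s)\psi_\theta(s,a)$, where $\|\psi_\theta\|\le1$ and $\psi_\theta$ is $1$-Lipschitz in $\theta$.

**Assumption 2.2 (Uniform Ergodicity).** There are $\kappa\ge1$ and $\rho\in(0,1)$ such that, for $\pi=\pi_b$ and every $\pi=\pi_\theta$,
$$\max_s\|P_\pi^t(s,\cdot)-\mu_\pi\|_{TV}\le\kappa\rho^t\quad\text{for all }t\ge0.$$
Here $\mu_\pi$ is the stationary distribution of $\pi$. We write $\mu_b$ for that of $\pi_b$.

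**Assumption 2.3 (Overlap).** There is $C>1$ such that $\pi_\theta(a|s)\le C\pi_b(a|s)$ for all $\theta,s,a$.

**Assumption 2.4 (Stability).** There is $\sigma>0$ such that $x^\top A_\theta x\le-\sigma\|x\|^2$ for all $x$ and $\theta$, where
$$A_\theta=\mathbb E_{s\sim\mu_b,\ a\sim\pi_\theta,\ s'\sim P}\big[\phi(s)(\gamma\phi(s')-\phi(s))^\top\big].$$

**Assumption 2.5 (Exact Critic).** For every $\theta$ there is $\omega_\theta$ with $V_\theta^\lambda=\phi^\top\omega_\theta$.

Assumptions 2.1, 2.2 and 2.4 are off-policy counterparts of those in [3]. Assumption 2.5 removes the approximation error $\xi_{appr}$.

### 2.3 The Tasks

We measure three risks:
$$\text{critic: }\ \mathbb E\|\hat\omega-\omega_0\|^2,\qquad \text{objective: }\ \mathbb E(\hat\eta-\eta_0)^2,\qquad \text{actor: }\ \mathbb E\|\nabla\eta_{\hat\theta}\|^2 .$$
The first two concern a given policy, which we take to be $\theta=0$.

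Minimax statements range over all problems that satisfy the assumptions with given $\gamma,\rho,\kappa,C,\lambda,\sigma$ and with dimensions at most $d_\theta,d_\omega$. The symbol $\lesssim$ hides constants that depend on these parameters, but not on $|\mathcal S|$ or $|\mathcal A|$. The symbols $\preceq$, $\tilde O$ and $\tilde\Theta$ also hide logarithmic factors. Throughout, $N$ is larger than such a constant.

Set
$$\Lambda=\frac{C}{\rho^2},\qquad q=\frac{\max\{0,\log(C\gamma^2)\}}{\log\Lambda}\in[0,1).$$
When $C\gamma^2\ge1$, we have
$$C\gamma^2=\Lambda^q,\qquad(\gamma\rho)^2=\Lambda^{-(1-q)}. \tag{2.2}$$

## Chapter 3. A Lower Bound

In this chapter $\lambda>0$ and $C\gamma^2>1$. We build two families of MDPs, indexed by a sign $\varsigma\in\{\pm1\}$, that cannot be reliably distinguished with $N$ samples.

Each MDP contains two hidden locks. A lock opens after a long run of target actions, and then briefly changes the first two moments of the reward. For the critic to remain exact, this change must be cancelled by the transformation, so its direction must depend on $J$.

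The deep lock hides the level of $J$. The shallow lock converts this uncertainty into a first-order change of $\eta$. Its direction also reveals information about $J$, which limits how shallow it can be.

### 3.1 The Construction

**Parameters.** Let
$$K=\lceil\log_\Lambda(100N)\rceil,\quad k=\lceil qK\rceil,\quad\tau=\frac1{20K},\quad c=\frac{\lambda}{2+2\lambda},\quad\alpha=\frac{1+1/K}{C},$$
$$u=\frac{(1-\gamma)c\tau}{12}(\gamma\rho)^k,\qquad\delta=\frac{(1-\gamma)c\tau}{12}(\gamma\rho)^K .$$
For large $N$, we have $1\le k<K$ and $\alpha<1$. Also, $\delta\le u\le\tau/24$ and $u/\lambda\le\tau/24$.

**Symbols and actions.** Every state displays one of twelve symbols
$$v=(i,n,o)\in\{1,2\}\times\{0,1,2\}\times\{\pm1\},$$
and $\phi$ is the one-hot encoding of the symbol. An action is a pair $(x,w)\in\{-1,0,1\}\times\{0,1\}$, and its reward is $x$. The behavior policy draws $x$ uniformly and, independently, sets $w=1$ with probability $\alpha$.

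**Policies.** For small $m\in\mathbb R^2$, define a law on $\{-1,0,1\}$ by
$$Q_m(\pm1)=\tfrac13+\tfrac12(m_2\pm m_1),\qquad Q_m(0)=\tfrac13-m_2 .$$
It has mean $m_1$ and second moment $\frac23+m_2$. For $\theta\in\mathbb R$, the policy $\pi_\theta$ always sets $w=1$ and draws $x$ from $Q_{m_\theta(v)}$, where
$$m_\theta(i,n,o)=b_\theta+\tau\,o\cos^n\!\theta\;\mathbf e_i,$$
$$b_\theta=\Big(2u\cos\theta,\ \ \frac{2u}{\lambda}\cos\theta+3u^2\cos^2\theta-2u\delta\sin\theta\Big).$$
Here $\mathbf e_1,\mathbf e_2$ are the unit vectors of $\mathbb R^2$. Nothing defined so far depends on $\varsigma$.

**Tilted symbols.** Let $g(\theta)=\sum_{i,n}g_{i,n}\cos^n\!\theta\;\mathbf e_i$ with $|g_{i,n}|\le\frac12$. Define a law on symbols by $p_g(i,n,o)=(1+o\,g_{i,n})/12$. Then $\frac12(p_g+p_{-g})$ is uniform, and
$$\mathbb E_{v\sim p_g}[m_\theta(v)]=b_\theta+\frac\tau6\,g(\theta). \tag{3.1}$$
Set
$$y_\theta=u\cos\theta+\varsigma\delta,\qquad \mathbf t_\theta=\Big(1,\ \frac1\lambda+2y_\theta\Big),$$
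$$g^1(\theta)=-c\cos\theta\;\mathbf t_\theta,\qquad g^2(\theta)=\varsigma c\,\mathbf t_\theta .$$
Both $g^1$ and $g^2$ have the required form, with coefficients bounded by $c(1+1/\lambda)=\frac12$.

**Hidden states.** Let $D_1=k$ and $D_2=K$. A hidden state is a triple $(j,h,z)$, consisting of a lock $j\in\{1,2\}$, a height $h\in\{0,\dots,D_j\}$ and a sign $z\in\{\pm1\}$. Let $\zeta$ be the law under which $j$ and $z$ are independent and uniform, and $h$ given $(j,z)$ has probability proportional to $\rho^h$. The dynamics are as follows.

- The initial hidden state is $(j,0,+1)$, with $j$ uniform.
- If $w=1$ and $h<D_j$, the hidden state moves to $(j,h+1,z)$ with probability $\rho$.
- In all remaining cases it *regenerates*, meaning that it is drawn afresh from $\zeta$.
- On each arrival at $(j,h,z)$, a fresh symbol is drawn. Its law is $p_{zg^j}$ if $h=D_j$, and uniform otherwise.

**Names.** Let $\mathcal H$ be the set of hidden states, and let $\Sigma$ be a bijection from $\mathcal H\times\{1,\dots,2N^2\}$ onto a fixed set of names. On each arrival at $\mathfrak h\in\mathcal H$, a fresh uniform index $\iota$ is drawn. The observed state is the pair $(v,\Sigma(\mathfrak h,\iota))$.

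The name determines the hidden state, so this is a fully observed MDP. We call it $\mathcal M_{\varsigma,\Sigma}$. It has six actions and $O(N^2\log N)$ states.

### 3.2 Analyzing the Instances

Although the locks are entered repeatedly, only the first attempt affects the law of the symbols.

**Lemma 3.1.** *Fix the bits $w_0,w_1,\dots$ of an episode. Let $I_j$ indicate that $w_0=\dots=w_{D_j-1}=1$, and let $\ell_j(i,n,o)=o\,g^j_{i,n}$. With respect to independent uniform symbols, the sequence $v_0,v_1,\dots$ has density*
$$f_\varsigma=1+\frac12\sum_{j=1}^2\rho^{D_j}I_j\,\ell_j(v_{D_j}). \tag{3.2}$$

*Proof.* Split the episode into excursions at the regeneration times. Condition on these times and on the path of $(j,h)$, whose evolution does not involve the signs. Each excursion has a single sign. It contains at most one time with $h=D_j$, because a regeneration must follow.

The signs of all excursions after the first are independent fair coins, and $\frac12(p_g+p_{-g})$ is uniform. Hence the symbols are conditionally independent and uniform, with one possible exception. If the first excursion reaches the top of lock $j$, then $v_{D_j}\sim p_{g^j}$. This event has probability $\frac12\rho^{D_j}I_j$. ∎

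**Lemma 3.2.** *In $\mathcal M_{\varsigma,\Sigma}$, for every $\theta$,*
$$J_\theta=u\cos\theta+\varsigma\delta, \tag{3.3}$$
$$J^{(2)}_\theta=\frac23+\frac{u\cos\theta+\varsigma\delta}{\lambda}+u^2\cos^2\theta+2\delta^2-2u\delta\sin\theta, \tag{3.4}$$
$$\eta_\theta=2\lambda u\delta\,(\sin\theta+\varsigma\cos\theta)-\lambda\Big(\frac23+\delta^2\Big). \tag{3.5}$$

*Proof.* Under $\pi_\theta$, every bit equals one, and $x$ does not affect the transitions. By Lemma 3.1 and (3.1),
$$\begin{aligned}\Big(J_\theta,\ J^{(2)}_\theta-\tfrac23\Big)&=b_\theta+\frac{(1-\gamma)\tau}{12}\Big[(\gamma\rho)^kg^1(\theta)+(\gamma\rho)^Kg^2(\theta)\Big]\\&=b_\theta+(\varsigma\delta-u\cos\theta)\,\mathbf t_\theta .\end{aligned}$$
The first coordinate gives (3.3), that is, $J_\theta=y_\theta$. The second gives (3.4), since $(\varsigma\delta-u\cos\theta)\,y_\theta=\delta^2-u^2\cos^2\theta$. Substituting both into $\eta=J-\lambda J^{(2)}+\lambda J^2$ gives (3.5). ∎

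The sign $\varsigma$ changes $J_\theta$ and $J_\theta^{(2)}$ only by constants. Every function $f$ on $\{-1,0,1\}$ is a quadratic polynomial, so the same is true of $\mathbb E_{d_\theta}[f(R)]$. In contrast, $\varsigma$ changes the gradient of $\eta$.

**Lemma 3.3.** *Each $\mathcal M_{\varsigma,\Sigma}$ satisfies Assumptions 2.1–2.5 with $\kappa=1$ and $\sigma=(1-\gamma)/12$. Moreover, for all $\theta$ and $s$,*
$$d_\theta(s)\le\frac{4\,\mu_b(s)}{(1-\gamma)(1-\rho)^2}. \tag{3.6}$$

*Proof.* **Regularity and overlap.** The entries of $b_\theta$ and of its first two derivatives are at most $\tau/12+8u^2\le\tau$ in absolute value. Writing $Q=Q_{m_\theta(v)}(x)$ and differentiating in $\theta$, we get
$$|Q-\tfrac13|\le2\tau,\qquad|Q'|\le2\tau,\qquad|Q''|\le3\tau .$$
Since $\tau\le1/40$, we have $Q\ge1/4$. Thus $\psi=Q'/Q$ satisfies $|\psi|\le8\tau\le1$ and $|\psi'|\le12\tau+64\tau^2\le1$. For actions with $w=0$, take $\psi=0$. The importance ratio is at most $3Q/\alpha\le(1+6\tau)/\alpha\le C$.

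**Ergodicity.** From any state and under any action, the chain regenerates from a fixed law with probability at least $1-\rho$. Coupling two copies at a common regeneration gives Assumption 2.2 with $\kappa=1$.

**Stability.** The hidden chain under $\pi_b$ is invariant under $z\mapsto-z$. Under $\mu_b$, the sign $z$ is therefore uniform and independent of $(j,h)$. Consider one transition from $\mu_b$ under $\pi_\theta$, with symbols $v$ and $v'$.

- If $h<D_j$, then $v$ is uniform and independent of the next state. The next sign is uniform, so $v'$ is uniform.
- If $h=D_j$, the next sign is a fresh coin. Averaging over the two signs again makes $v$ and $v'$ independent and uniform.

It follows that $A_\theta=\frac1{12}\big(\frac\gamma{12}\mathbf 1\mathbf 1^\top-I\big)$. Its largest eigenvalue is $-(1-\gamma)/12$.

**Exactness.** At a state with symbol $v$, the expected transformed reward is
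$$r_\theta(v)=\big\langle(1+2\lambda J_\theta,\,-\lambda),\ m_\theta(v)\big\rangle-\lambda\Big(\frac23+J_\theta^2\Big).$$
Because $J_\theta=y_\theta$, the vector $(1+2\lambda J_\theta,-\lambda)$ is orthogonal to $\mathbf t_\theta$. By (3.1), the mean of $r_\theta$ is then the same under the uniform law and under each $p_{\pm g^j}$. So every future step has the same expected transformed reward, whatever the current state. By (2.1), this common value is $\eta_\theta$. Therefore
$$V^\lambda_\theta(s)=r_\theta(v)+\frac{\gamma}{1-\gamma}\,\eta_\theta, \tag{3.7}$$
which depends only on the symbol and is linear in $\phi$.

**Coverage.** Given the hidden state, the symbol and the name have the same law under $d_\theta$ and $\mu_b$. It suffices to compare the hidden marginals. We have $(1-\rho)\rho^h/4\le\zeta(j,h,z)\le\rho^h$ and $\mu_b\ge(1-\rho)\zeta$. The flow equation for $d_\theta$ gives
$$d_\theta(j,h,z)\le\rho^h+\gamma\rho\,d_\theta(j,h-1,z),$$
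with the last term absent when $h=0$. By induction, $d_\theta(j,h,z)\le\rho^h/(1-\gamma)$, and (3.6) follows. ∎

### 3.3 Bounding the Information

Fix a learner. Let $\mathbb P_\varsigma$ be the law of its observations and output in $\mathcal M_{\varsigma,\Sigma}$, when $\Sigma$ is a uniformly random bijection.

**Lemma 3.4.** $\|\mathbb P_+-\mathbb P_-\|_{TV}\le\frac12$.

*Proof.* First consider one infinite episode of symbols and actions, without names. The behavior actions are independent and identically distributed, so its density is (3.2), relative to behavior actions and independent uniform symbols. Let $\mathbb E_*$ denote expectation under this reference law.

We have $f_\varsigma\ge\frac12$. Changing $\varsigma$ changes $\ell_2$ by at most $1$. It changes $\ell_1$ by at most $4c\delta\le(\gamma\rho)^K$. Each $\ell_j$ has mean zero, and $k\ne K$, so the two terms of $f_+-f_-$ are orthogonal. Finally, $\mathbb E_*I_j=\alpha^{D_j}\le e\,C^{-D_j}$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
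$$\mathrm{KL}\le2\,\mathbb E_*(f_+-f_-)^2\le\frac e2\Big[\Lambda^{-k}(\gamma\rho)^{2K}+\Lambda^{-K}\Big]\le e\,\Lambda^{-K}\le\frac{e}{100N}.$$
The third inequality uses (2.2) and $k\ge qK$. By Pinsker's inequality, the laws of $N$ independent episodes are within total variation distance $\frac14$.

We now restore the names. Generate in advance $N$ infinite episodes, including their hidden states, and the indices $\iota_1,\dots,\iota_N$ for the successive samples. The indices are independent of the episodes, and are distinct except with probability $\binom N2/(2N^2)\le\frac14$.

Condition on the episodes and on distinct indices. Each sample reveals $\Sigma$ at a new argument, so its name is uniform among the unused names. This remains true when restarts are chosen adaptively. The names thus form a uniformly random sequence of distinct elements, independent of the episodes, which the learner could have generated itself.

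Conditionally on distinct indices, the distance is therefore at most $\frac14$. Adding the probability of a repeated index proves the lemma. ∎

### 3.4 The Full Bound

**Theorem 3.1 (Lower Bound).** *Let $\lambda>0$ and $C\gamma^2>1$. For all large $N$, there is a family of problems satisfying Assumptions 2.1–2.5, with $d_\theta=1$, $d_\omega=12$, $\kappa=1$ and $\sigma=(1-\gamma)/12$, on which every learner using $N$ samples has worst-case risks*
$$\mathbb E\|\hat\omega-\omega_0\|^2\gtrsim\frac{N^{-(1-q)}}{\log^4N},$$
$$\mathbb E(\hat\eta-\eta_0)^2\gtrsim\frac{N^{-(1-q^2)}}{\log^4N},\qquad\mathbb E\|\nabla\eta_{\hat\theta}\|^2\gtrsim\frac{N^{-(1-q^2)}}{\log^4N}.$$
*The family also satisfies the coverage bound (3.6). All its members have the same reward function and, for every $f$, the same function $\theta\mapsto\mathbb E_{d_\theta}[f(R)]$ up to an additive constant.*

*Proof.* Take the family $\{\mathcal M_{\varsigma,\Sigma}\}$. Its stated properties follow from Lemmas 3.2 and 3.3.

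By (3.5) and (3.7), the loss of any output depends on the instance only through $\varsigma$. Suppose that the two possible losses of every output sum to at least $\Delta$. By Lemma 3.4, the two expected losses sum to at least $\Delta/2$. Some instance then has risk at least $\Delta/4$. It remains to find $\Delta$ for each task.

*Actor.* By (3.5), the two derivatives at $\theta$ are $2\lambda u\delta(\cos\theta\mp\sin\theta)$. Their squares sum to $\Delta=8\lambda^2u^2\delta^2$ for every $\theta$.

*Objective.* The two values of $\eta_0$ differ by $4\lambda u\delta$, so again $\Delta=8\lambda^2u^2\delta^2$.

*Critic.* By (3.7), the coordinates of $\omega_0$ at the symbols $(1,0,+1)$ and $(1,0,-1)$ differ by $2\tau(1+2\lambda J_0)$. Changing $\varsigma$ changes this difference by $8\lambda\tau\delta$. The two vectors $\omega_0$ are thus at squared distance at least $32\lambda^2\tau^2\delta^2$, and we may take $\Delta=16\lambda^2\tau^2\delta^2$.

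Finally, $\tau\gtrsim1/\log N$, and (2.2) gives
$$\delta^2\gtrsim\tau^2N^{-(1-q)},\qquad u^2\gtrsim\tau^2N^{-q(1-q)}.$$
Since $(1-q)+q(1-q)=1-q^2$, the three bounds follow. ∎

## Chapter 4. Analyzing a Two-Horizon Direct Method

This chapter shows that Theorem 3.1 is sharp up to logarithmic factors. If $C\gamma^2<1$, we enlarge $C$ to $\gamma^{-2}$. This preserves the assumptions and keeps $q=0$, so we may use (2.2) throughout.

### 4.1 The Algorithm

For a function $f(s,a,s')$, let $F_t(\theta)=\mathbb E_{\pi_\theta}[f(s_t,a_t,s_{t+1})]$, starting from $\mu_0$. Define
$$\mathcal D_nf=(1-\gamma)\sum_{t<n}\gamma^tF_t+\gamma^nF_n,\qquad\mathcal D_\infty f=(1-\gamma)\sum_{t\ge0}\gamma^tF_t .$$
Given behavior episodes, $\hat{\mathcal D}_nf$ is obtained by replacing each $F_t$ with the empirical mean of $W_t\,f(s_t,a_t,s_{t+1})$, where
$$W_t=\prod_{l\le t}\frac{\pi_\theta(a_l|s_l)}{\pi_b(a_l|s_l)} .$$

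Introduce the vectors
$$X=\big(R,\ R^2,\ 1,\ \gamma\phi(s')-\phi(s)\big),\qquad\beta(y,\omega)=\big(1+2\lambda y,\ -\lambda,\ -\lambda y^2,\ \omega\big).$$
Then $\beta(y,\omega)^\top X$ is the TD error of $\phi^\top\omega$ for the reward $R^y$. By Assumption 2.5 and the Bellman equation,
$$\mathbb E_{\pi_\theta}\big[\beta(J_\theta,\omega_\theta)^\top X\mid s\big]=0\quad\text{for every }s. \tag{4.1}$$

Let $t_0\ge0$ be the least integer with $4\kappa\rho^{t_0}\le\sigma/2$. Let $L_\eta>0$ be the Lipschitz bound for $\nabla\eta$ from Lemma A.1. In this chapter, $K=\lceil\log_\Lambda N\rceil$ and $k=\lceil qK\rceil$.

**Algorithm 4.1 (Two-Horizon Direct Method)**

1. **Sampling.** Collect $L=\lfloor N/T\rfloor$ behavior episodes of $T=\max\{K,t_0\}+2$ states each. Let $\hat\phi_0$ be the empirical mean of $\phi(s_0)$.
2. **Expected return.** Set $\hat J_\theta=\hat{\mathcal D}_KR$.
3. **Critic.** Let $\hat G_\theta$ be the empirical mean of $\frac{\pi_\theta(a|s)}{\pi_b(a|s)}\phi(s)X^\top$ over the transitions at time $t_0$. Solve the linear system $\hat G_\theta\,\beta(\hat J_\theta,\hat\omega_\theta)=0$ for $\hat\omega_\theta$.
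4. **Objective.** Set $\hat\eta_\theta=(1-\gamma)\hat\phi_0^\top\hat\omega_\theta+\beta(\hat J_\theta,\hat\omega_\theta)^\top\hat{\mathcal D}_kX$.
5. **Actor.** Starting from $\theta_0=0$, iterate $\theta_{t+1}=\theta_t+\nabla\hat\eta_{\theta_t}/L_\eta$. Draw $\hat\theta$ uniformly from $\theta_0,\dots,\theta_{N-1}$.

The derivative in step 5 includes the dependence of $\hat J_\theta$ and $\hat\omega_\theta$ on $\theta$. All steps reuse the same episodes.

If a linear system is singular, the affected output is set to zero. The reported values of $\hat\omega_0$ and $\hat\eta_0$ are projected onto balls of constant radius that contain the true values. Such a bound on $\omega_0$ is established in Proposition 4.1.

### 4.2 Preliminaries

Let $B$ be the ball of radius $N^2$ around the origin. For a scalar function $F$ of $\theta$, define
$$\|F\|_B=\sup_{\theta\in B}\big(|F_\theta|+\|\nabla F_\theta\|\big).$$
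For vectors and matrices, sum this quantity over the entries. The resulting norm is submultiplicative. Write $G_\theta=\mathbb E\hat G_\theta$ and $\phi_0=\mathbb E\hat\phi_0$.

Appendix A proves the following estimates. First, $\|\mathcal D_nX\|_B\lesssim1$ for all $n\le\infty$, and
$$\|(\mathcal D_n-\mathcal D_\infty)X\|_B\lesssim(n+1)(\gamma\rho)^n. \tag{4.2}$$
Second, on an event $\mathcal E$ of probability at least $1-1/N$, for every $n\le K$,
$$\|(\hat{\mathcal D}_n-\mathcal D_n)X\|_B\preceq\sqrt{\Lambda^{qn}/N},\qquad\|\hat G-G\|_B+\|\hat\phi_0-\phi_0\|\preceq N^{-1/2}. \tag{4.3}$$
Taking $n=K$ and using (2.2), we obtain on $\mathcal E$
$$\|\hat J-J\|_B\preceq N^{-(1-q)/2}. \tag{4.4}$$

### 4.3 Critic's Analysis

The next two propositions hold for any estimate $\hat J$ with $\|\hat J\|_B\lesssim1$, even one computed from the same episodes. Write $\xi_J=\|\hat J-J\|_B$.

**Proposition 4.1.** *We have $\|\omega\|_B\lesssim1$. On $\mathcal E$,*
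$$\|\hat\omega-\omega\|_B\preceq N^{-1/2}+\lambda\xi_J .$$

*Proof.* Let $A'$ and $\hat A$ consist of the last $d_\omega$ columns of $G$ and $\hat G$. The matrix $A'_\theta$ is $A_\theta$ with $\mu_b$ replaced by the law of $s_{t_0}$ under $\pi_b$. Hence $\|A'_\theta-A_\theta\|_2\le4\kappa\rho^{t_0}\le\sigma/2$.

The least singular value of $A'$ is therefore at least $\sigma/2$. On $\mathcal E$, that of $\hat A$ is at least $\sigma/4$ throughout $B$. Assumption 2.1 gives $\|G\|_B\lesssim1$, so both inverses have bounded $\|\cdot\|_B$ norm.

By (4.1), $G\beta(J,\omega)=0$. Solving for $\omega$ gives $\|\omega\|_B\lesssim1$. The equation defining $\hat\omega$ gives
$$\hat A(\hat\omega-\omega)=-(\hat G-G)\beta(\hat J,\omega)-G\big[\beta(\hat J,\omega)-\beta(J,\omega)\big].$$
The first term is bounded by (4.3), and the second has norm $\lesssim\lambda\xi_J$. ∎

### 4.4 Actor's Analysis

The objective can be estimated more accurately than the critic, because the critic's error enters multiplied by the truncation bias.

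**Proposition 4.2.** *On $\mathcal E$, for any horizon $k\le K$ in step 4,*
$$\|\hat\eta-\eta\|_B\preceq\sqrt{\Lambda^{qk}/N}+\lambda\xi_J^2+(\gamma\rho)^k\big(N^{-1/2}+\lambda\xi_J\big). \tag{4.5}$$

*Proof.* Telescoping gives $\mathcal D_\infty(\gamma\phi(s')-\phi(s))=-(1-\gamma)\phi_0$. Together with (2.1), this shows that for all $y$ and $\omega'$,
$$(1-\gamma)\phi_0^\top\omega'+\beta(y,\omega')^\top\mathcal D_\infty X=\eta-\lambda(y-J)^2 .$$
Write $\hat\beta=\beta(\hat J,\hat\omega)$ and $\beta^*=\beta(J,\omega)$. By (4.1), $\beta^{*\top}\mathcal D_nX=0$ for every $n\le\infty$. Consequently,
$$\begin{aligned}\hat\eta-\eta={}&(1-\gamma)(\hat\phi_0-\phi_0)^\top\hat\omega+\hat\beta^\top(\hat{\mathcal D}_k-\mathcal D_k)X\\&-\lambda(\hat J-J)^2+(\hat\beta-\beta^*)^\top(\mathcal D_k-\mathcal D_\infty)X .\end{aligned}$$
This identity holds for every $\theta\in B$. Take norms and apply (4.2), (4.3) and Proposition 4.1. ∎

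**Theorem 4.1 (Upper Bound).** *Under Assumptions 2.1–2.5, Algorithm 4.1 satisfies*
$$\mathbb E\|\hat\omega_0-\omega_0\|^2\preceq N^{-(1-q)},$$
$$\mathbb E(\hat\eta_0-\eta_0)^2\preceq N^{-(1-q^2)},\qquad\mathbb E\|\nabla\eta_{\hat\theta}\|^2\preceq N^{-(1-q^2)} .$$

*Proof.* All three losses are bounded by a constant, so the complement of $\mathcal E$ contributes $O(1/N)$. We work on $\mathcal E$. The critic's bound follows from (4.4) and Proposition 4.1.

For $k=\lceil qK\rceil$, we have $\Lambda^{qk}\lesssim N^{q^2}$ and $(\gamma\rho)^k\le N^{-q(1-q)/2}$. The first and last terms of (4.5) are then $\preceq N^{-(1-q^2)/2}$. So is the middle term, since $1-q\ge(1-q^2)/2$. Hence
$$\|\hat\eta-\eta\|_B\preceq N^{-(1-q^2)/2}, \tag{4.6}$$
which proves the bound for the objective.

By (4.6), $\nabla\hat\eta$ is bounded by a constant on $B$. The $N$ actor steps therefore stay in $B$. Smoothness of $\eta$ gives
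$$\eta_{\theta_{t+1}}\ge\eta_{\theta_t}+\frac{\|\nabla\eta_{\theta_t}\|^2-\|\nabla\hat\eta_{\theta_t}-\nabla\eta_{\theta_t}\|^2}{2L_\eta}.$$
Summing over $t$ and using $|\eta|\le1+\lambda$, we get
$$\frac1N\sum_{t<N}\|\nabla\eta_{\theta_t}\|^2\le\frac{4(1+\lambda)L_\eta}{N}+\|\hat\eta-\eta\|_B^2 .$$
The claim follows from (4.6). ∎

The horizons $K$ and $qK$ match the depths of the two locks in Chapter 3. The next result confirms that the slow rates come from estimating $J$.

**Proposition 4.3.** *Under Assumptions 2.1–2.5, for any $C$, all three minimax risks are $\tilde O(1/N)$ in each of the following cases:*

*(i) $\lambda=0$;*

*(ii) the function $\theta\mapsto J_\theta$ is given to the learner;*

*(iii) $V_\theta$ is also linear in $\phi$ for every $\theta$.*

*Proof.* Use $k=0$ in step 4. In case (i), take $\hat J=0$; the terms involving $\xi_J$ vanish because they carry a factor $\lambda$. In case (ii), take $\hat J=J$. In case (iii), Assumption 2.5 also holds for $\lambda=0$. Take $\hat J$ to be the estimate $\hat\eta$ from case (i), so that $\xi_J\preceq N^{-1/2}$.

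In each case, Propositions 4.1 and 4.2 give errors $\preceq N^{-1/2}$. The proof of Theorem 4.1 then applies unchanged. ∎

**Corollary 4.1 (Sample Complexity).** *Let $\lambda>0$, $d_\omega\ge12$ and $\sigma\le(1-\gamma)/12$, with all constants and dimensions fixed.*

- *If $C\gamma^2\le1$, risk $\epsilon$ is attainable in all three tasks with $\tilde O(\epsilon^{-1})$ samples.*
- *If $C\gamma^2>1$, the minimax sample complexity is $\tilde\Theta(\epsilon^{-1/(1-q)})$ for the critic, and $\tilde\Theta(\epsilon^{-1/(1-q^2)})$ for the objective and the actor.*

*In particular, the critic rate $\tilde O(\epsilon^{-1})$ of [3] extends to this class if and only if $C\gamma^2\le1$. The actor rate $\tilde O(\epsilon^{-2})$ extends if and only if $q\le1/\sqrt2$.*

*Proof.* Combine Theorems 3.1 and 4.1, and note that $1/(1-q^2)\le2$ exactly when $q\le1/\sqrt2$. ∎

## Conclusions

In the off-policy model studied here, estimating the expected return changes the exponent of the sample complexity as soon as $C\gamma^2>1$. The lower bound holds with an exact linear critic, a stable TD matrix, bounded coverage, and no uncertainty about the risk-neutral optimum within the policy class.

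The results also separate the two evaluation methods of [3]. The direct method is exact when $V^\lambda$ is linear, and this assumption alone yields the rates of Corollary 4.1. The factored method additionally asks for a linear $V$, which restores the parametric rate by Proposition 4.3.

### Future Work

- Our upper bounds treat $d_\theta$ as fixed, whereas the on-policy actor bound of [3] does not depend on it. The lower bound applies to dimension-free guarantees too, but their optimal exponent remains open.
- The policy class in Chapter 3 is designed for the construction. It would be useful to identify standard classes in which exactness of the transformed critic already makes $J$ easy to estimate.
- We have not determined the optimal logarithmic factors.

## Appendix A. Auxiliary Lemmas

Every coordinate of $X$ is bounded by $2$ in absolute value, so it suffices to consider functions with $|f|\le2$.

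**Lemma A.1.** *Under Assumptions 2.1 and 2.2, we have $\|\mathcal D_nf\|_B\lesssim1$ for all $n\le\infty$, and*
$$\|(\mathcal D_n-\mathcal D_\infty)f\|_B\lesssim(n+1)(\gamma\rho)^n .$$
*Moreover, $\nabla\eta$ is bounded and Lipschitz on $\mathbb R^{d_\theta}$, with constants depending only on $\gamma$ and $\lambda$.*

*Proof.* The score of a trajectory up to action $a_t$ is $\sum_{l\le t}\psi_\theta(s_l,a_l)$. It has norm at most $t+1$ and is $(t+1)$-Lipschitz. The law of the trajectory is consequently $(t+1)$-Lipschitz in $\ell_1$.

Thus $\|\nabla F_t\|\le2(t+1)$, and $\nabla F_t$ is $4(t+1)^2$-Lipschitz. Summing with the discount weights proves the first claim. It also proves the claims about $\eta=J-\lambda J^{(2)}+\lambda J^2$.

For the truncation bound, write $P_\theta$ for the state transition matrix. Let $f_\theta(s)=\mathbb E_{\pi_\theta}[f\mid s]$ and $\nu=\mu_0P_\theta-\mu_0$. Then
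$$(\mathcal D_\infty-\mathcal D_n)f=\sum_{t\ge n}\gamma^{t+1}(F_{t+1}-F_t),\qquad F_{t+1}-F_t=\nu P_\theta^tf_\theta .$$
For any row vector $x$ whose entries sum to zero, Assumption 2.2 gives $\|xP_\theta^t\|_1\le2\kappa\rho^t\|x\|_1$.

Let a dot denote differentiation in a unit direction. Each row of $\dot P_\theta$ sums to zero and has $\ell_1$ norm at most $1$, and $|\dot f_\theta|\le2$. The derivative of $F_{t+1}-F_t$ is
$$\mu_0\dot P_\theta P_\theta^tf_\theta+\sum_{l<t}\nu P_\theta^l\dot P_\theta P_\theta^{t-1-l}f_\theta+\nu P_\theta^t\dot f_\theta .$$
The vectors $\nu$, $\mu_0\dot P_\theta$ and $\nu P_\theta^l\dot P_\theta$ all sum to zero, so each of these $t+2$ terms is $O(\rho^t)$. Hence $\|F_{t+1}-F_t\|_B\lesssim(t+1)\rho^t$. Summing over $t\ge n$ completes the proof. ∎

**Lemma A.2.** *Under Assumptions 2.1 and 2.3, with $C\gamma^2\ge1$, the bounds (4.3) hold simultaneously with probability at least $1-1/N$.*

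*Proof.* Fix $t\le K$. We have $0\le W_t\le C^{t+1}$ and $\mathbb EW_t=1$, so $\mathbb EW_t^2\le C^{t+1}$.

The variable $W_tf$ and the coordinates of its gradient are unbiased for $F_t$ and the coordinates of $\nabla F_t$. They are bounded in absolute value by $2(t+1)W_t$. They are also Lipschitz in $\theta$, with constant at most $4(t+1)^2C^{t+1}$. This is $\preceq N$, because $C^K\le\Lambda^K\le\Lambda N$.

Take an $N^{-2}$-net of $B$, whose log-cardinality is $O(d_\theta\log N)$. Apply Bernstein's inequality at every point of the net, for every coordinate of $X$ and every $t\le K$. With probability at least $1-1/(2N)$, the empirical means $\hat F_t$ satisfy
$$\|\hat F_t-F_t\|_B\preceq\sqrt{\frac{C^t}{L}}+\frac{C^t}{L}+\frac1N\preceq\sqrt{\frac{C^t}{N}} .$$
The last step uses $L\gtrsim N/\log N$ and $C^t\lesssim N$. Since $\gamma^tC^{t/2}=\Lambda^{qt/2}\le\Lambda^{qn/2}$ for $t\le n$, summing with the discount weights gives the first bound in (4.3).

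The summands of $\hat G$ and $\hat\phi_0$, and their gradients, are bounded and Lipschitz with constants independent of $N$. The same net argument gives the second bound with probability at least $1-1/(2N)$. ∎
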